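# The Capacity of Model Reprogramming: A Square-Root Law in the Source Kernel Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Reprogramming (MR) adapts a frozen source model by training only an input transformation and an output mapping. Chung et al. (2025) model the source as a Neural Tangent Kernel (NTK) regressor and link the success of MR to the minimum eigenvalue $\lambda$ of its kernel matrix. We determine how far any such guarantee can go. For a smooth NTK and a bounded output mapping, a source trained on $N_S$ samples can be reprogrammed to fit all labelings of only $O(\sqrt{N_S/\lambda})$ points with unit margin through a visual prompt. Through a fully connected layer on $d_T$-dimensional inputs, the limit is $O(d_T\sqrt{N_S/\lambda})$. Neither bound depends on the prompt size or the number of source classes, and explicit source datasets attain both. The best achievable capacity therefore decreases as $\lambda$ grows. We extend the bounds to ReLU networks of any depth, with an additive term. As a consequence, a source that can be reprogrammed to all degree-$p$ polynomials on the hypercube, for $p\ge3$, requires $\Theta(d_T^{2p})$ samples with a visual prompt and $\Theta(d_T^{2p-2})$ with a fully connected layer.

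## 1 Introduction

Training a large model for every new task is expensive, so it is attractive to reuse a model without changing its weights. Model Reprogramming (MR) does this by placing a trainable input transformation before a frozen source model and a trainable output mapping after it (Elsayed et al., 2019; Chen, 2024). Two common input transformations are a visual prompt (VP), which pads the input with trainable pixels, and a fully connected (FC) layer.

Chung et al. (2025) analyze both when the source is a kernel ridge regressor with kernel matrix $K_S$. They bound the spectrum of the target NTK from below by expressions that increase with $\lambda_{\min}(K_S)$, and conclude that a large source eigenvalue leads to a small target risk. Two questions remain. (1) How many target examples can such a guarantee cover? Their Corollary 1 has a factor that vanishes when there are more than $d_T+1$ target examples. Their Corollary 2 has a factor that vanishes when there are more source examples than source classes. (2) What is the role of $\lambda_{\min}(K_S)$ itself? Their constants depend on the source through assumptions whose validity they leave open.

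We answer both questions for the reprogramming problem itself, without linearizing the target model. The relevant quantity is

$$R=B\sqrt{\frac{N_S}{\lambda_{\min}(K_S)+\sigma}},\tag{1}$$

where $B$ bounds the output mapping and $\sigma$ is the source ridge parameter.

This paper makes three contributions. (1) For every source dataset and every smooth NTK, we bound the capacity of MR at margin $\gamma$ by $O(R/\gamma)$ for VP and by $O(d_TR/\gamma)$ for FC. A second argument gives the same leading terms for ReLU networks. (2) We construct source datasets with a prescribed minimum eigenvalue that attain these bounds. (3) We deduce the sharp worst-case generalization gap, and the number of source samples needed to reach all polynomial targets of a given degree.

## 2 Preliminaries and Related Works

**Model Reprogramming.** Given a source model $f_S:\mathbb R^{d_S}\to\mathbb R^{c_S}$ and $N_T$ examples from a target domain $\mathcal X_T\subset\mathbb R^{d_T}$, MR minimizes

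$$\mathcal L_{\rm ER}(f_T)=\frac1{N_T}\sum_{i=1}^{N_T}(f_T(x_i)-y_i)^2,\qquad f_T=b\circ f_S\circ a,$$

over $a$ and $b$. We take scalar targets. For vector targets, our upper bounds apply to each coordinate.

Englert and Lazić (2022) show that random two-layer networks can be reprogrammed for Bernoulli data. Ye et al. (2026) bound the sample complexity of hard-label MR with additive prompts by the number of prompt parameters and the complexity of the output mapping. Meyer et al. (2025) limit memorization by transformer prompts, using covering numbers that depend on the embedding dimension. Our bounds do not depend on $d_S$, so they hold for arbitrarily many trainable parameters.

**Neural Tangent Kernel.** On unit vectors, the NTK of a fully connected network (Jacot et al., 2018) can be normalized to the form

$$k(z,x)=\kappa(\langle z,x\rangle),\qquad \kappa(t)=\sum_{j\ge0}\kappa_jt^j,\qquad \kappa_j\ge0,\qquad\sum_j\kappa_j=1.\tag{2}$$

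The normalization loses nothing, because scaling the kernel and the ridge parameter together leaves the regressor unchanged.

**Fat-Shattering Dimension.** We measure capacity in the standard scale-sensitive way.

**Definition 1.** A class $\mathcal G$ *$\gamma$-shatters* $x_1,\dots,x_N$ if there are thresholds $\tau_i$ such that every $y\in\{\pm1\}^N$ has some $f\in\mathcal G$ with $y_i(f(x_i)-\tau_i)\ge\gamma$ for all $i$. The largest such $N$ is $\operatorname{fat}_\gamma(\mathcal G)$.

Two dimension-free results are closest to ours. If the input layer is a linear contraction, then $f_T$ stays in a ball of radius $R$ in a Reproducing Kernel Hilbert Space (RKHS), and the classical bound is $R^2/\gamma^2$ (see Bartlett and Mendelson, 2002). If the frozen function is only assumed Lipschitz, Magen and Shamir (2023) show that the capacity of $x\mapsto f(Wx)$ can be exponential in the norm parameters, and can be unbounded when $W$ varies around a nonzero matrix. We show that for a frozen kernel model the capacity is linear in $R/\gamma$.

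## 3 Theoretical Framework

We use the source model of Chung et al. (2025, Assumption 1), with its scales fixed.

**Assumption 1.** The kernel has the form (2). The $N_S$ source inputs are unit vectors, and their labels have norm at most one. For $\|z\|\le1$,

$$f_S(z)^T=k(z,X_S)(K_S+\sigma I)^{-1}Y_S,$$

where $\sigma\ge0$ and $\lambda_{\min}(K_S)+\sigma>0$. The output mapping is a row vector $b$ with $\|b\|\le B$.

**Definition 2 (Input layer with $q$ channels).** Fix maps $a_0:\mathcal X_T\to\mathbb R^{d_0}$ and $\phi:\mathcal X_T\to\mathbb R^q$. The input layer is

$$a_W(x)=(a_0(x),\,W\phi(x)),\qquad W\in\mathbb R^{D\times q},\quad d_0+D=d_S.$$

VP is the case $a_0(x)=x$ and $\phi(x)=1$, so $q=1$. FC is the case $d_0=0$ and $\phi(x)=(x,1)$, so $q=d_T+1$.

The transformed inputs must lie in the domain of $f_S$. One can either require this or enforce it by normalization, which gives two classes:

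$$\mathcal F=\{b f_S(a_W):\ \|b\|\le B,\ \|a_W\|\le1\text{ on }\mathcal X_T\},$$

$$\mathcal F^{\rm n}=\{b f_S(a_W/\|a_W\|):\ \|b\|\le B,\ a_W\ne0\text{ on }\mathcal X_T\}.$$

Neither class imposes a matrix norm bound on $W$. Below, $C$ and $c$ denote positive constants that may change between occurrences. They are absolute unless a dependence is stated.

### 3.1 Empirical Risk & Generalization Gap

Write $\bar f$ for $f$ clipped to $[-1,1]$. The *uniform gap* of $\mathcal G$ is the expected supremum, over $f\in\mathcal G$, of the population squared risk of $\bar f$ minus its empirical risk.

**Proposition 1.** Suppose $\operatorname{fat}_\gamma(\mathcal G)\le M/\gamma$ for all $\gamma\in(0,1]$.

1. For any $N_T$ inputs with independent uniform $\pm1$ labels, $\mathbb E\inf_{f\in\mathcal G}\mathcal L_{\rm ER}(f)\ge1-C\sqrt{M/N_T}$.
2. For any target distribution with labels in $[-1,1]$, the uniform gap is at most $C\sqrt{M/N_T}$.
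3. If $\mathcal G$ 1-shatters $n\le N_T$ points with zero thresholds, then some target distribution has uniform gap at least $\sqrt{n/N_T}$.

Appendix A.2 derives this from standard results.

**Summary and Remark.** Once $N_T\gg M$, no training algorithm fits typical labels much better than the zero function. An upper bound on $M$ therefore limits every empirical risk guarantee that holds for all labels, as a guarantee through the minimum eigenvalue of the target NTK does.

## 4 Relation between Capacity, Source Spectrum, and Input Layer

### 4.1 Capacity under a Smooth NTK

The analysis of Chung et al. differentiates the feature map of the source kernel, so we begin with smooth kernels.

**Assumption 2.** $m_4:=\sum_j\kappa_j(j+1)^4<\infty$.

This holds, for example, for networks with the erf activation.

**Theorem 1.** Under Assumptions 1 and 2, for every source dataset and every $\gamma>0$,

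$$\operatorname{fat}_\gamma(\mathcal F)\le C\sqrt{m_4}\;\frac{qR}{\gamma}.$$

The proof, in Appendix A.4, adds noise to the trained parameters while preserving most labels, and then bounds the information that survives. Perturbing parameters in this way is familiar from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002) and from approximate description length (Daniely and Granot, 2019). The linear rate comes from shaping the noise with one matrix that dominates all gradients of the frozen source.

### 4.2 Capacity under a ReLU NTK

ReLU kernels violate Assumption 2 but satisfy a weaker condition.

**Assumption 3.** For some $A\ge2$ and all integers $\ell\ge1$, $\sum_{j\ge\ell}\kappa_j\le A\ell^{-1/2}$.

For a bias-free ReLU network with $L$ hidden layers, one may take $A=L+2$ (Appendix A.5).

**Theorem 2.** Under Assumptions 1 and 3, for every source dataset, every $\gamma\le R$, and $\mathcal G\in\{\mathcal F,\mathcal F^{\rm n}\}$,

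$$\operatorname{fat}_\gamma(\mathcal G)\le C\sqrt{\log A}\;\frac{qR}{\gamma}+Cq^2\log\frac{qAR}{\gamma}.$$

For $\gamma>R$ the dimension is zero.

At fixed $R$, depth can thus increase the leading term by at most a factor of order $\sqrt{\log(L+2)}$.

The proof, in Appendix A.5, rests on a dimension-free bound for the Gaussian width of the orbit of a tensor under contractions. It combines high moments with Schur–Weyl duality. The idea of paying only a polynomial dimension factor on high tensor powers comes from quantum information theory (Christandl et al., 2009).

### 4.3 Source Datasets That Attain the Bounds

Fix $p\ge2$ with $\kappa_p>0$. For the ReLU NTK every even $p$ qualifies, and every $p$ does when $L\ge2$. Let

$$0<\lambda\le1-\kappa(1/2),\qquad 0\le\sigma\le1.\tag{3}$$

Define $t_\lambda\in[1/2,1)$ by $\kappa(t_\lambda)=1-\lambda$, and put $\Gamma=\max\{1,\kappa'(t_\lambda)\}$. Under Assumption 2 we have $\Gamma\le m_4$. From here on, $R$ is given by (1) with $\lambda$ in place of $\lambda_{\min}(K_S)$.

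**Theorem 3.** Each statement below holds for some source dataset with at most $N_S$ samples, labels $\pm1$, and $\lambda_{\min}(K_S)=\lambda$, and for some target domain in $\mathbb R^{d_T}$. The constants depend only on $\kappa$ and $p$.

1. Let $m$ be an integer with
$$1\le m\le c\min\Big\{\frac{R}{\gamma\sqrt\Gamma},\ N_S,\ d_T^{\,p-1}\Big\}.$$
Then VP $\gamma$-shatters $m$ points and FC $\gamma$-shatters $m\lfloor d_T/2\rfloor$ points. This holds in both $\mathcal F$ and $\mathcal F^{\rm n}$, with outputs exactly $\pm\gamma$.
2. If $N_S\ge C$, $d_T\ge p$ and $R/\gamma\ge C\sqrt{\Gamma d_T}$, then FC $\gamma$-shatters $\lfloor d_T/2\rfloor^2$ points in $\mathcal F^{\rm n}$.

Appendix A.6 gives the construction. Part 2 shows that the additive term in Theorem 2 is necessary, up to its logarithm.

### 4.4 Capacity of the Best Source Model

Let $\operatorname{fat}^*_\gamma$ be the largest capacity over all target domains in $\mathbb R^{d_T}$ and all source datasets with at most $N_S$ samples and $\lambda_{\min}(K_S)\ge\lambda$. The dimensions $d_S$ and $c_S$ are unrestricted. Theorems 1–3 combine directly as follows.

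**Corollary 1 (Square-root law).** Suppose Assumptions 1 and 2 and condition (3) hold, $\kappa_p>0$, and $C\le R/\gamma\le\min\{N_S,d_T^{\,p-1}\}$. Then, for the class $\mathcal F$,

$$\operatorname{fat}^*_\gamma\asymp\frac B\gamma\sqrt{\frac{N_S}{\lambda+\sigma}}\ \ \text{(VP)},\qquad \operatorname{fat}^*_\gamma\asymp d_T\,\frac B\gamma\sqrt{\frac{N_S}{\lambda+\sigma}}\ \ \text{(FC)},$$

with constants depending only on $\kappa$ and $p$. With Assumption 3 in place of Assumption 2, the same holds for both classes if also $R/\gamma\ge q\log(2q)$. The constants then depend on $\lambda$ as well.

For a smooth kernel in this range and $\sigma=0$, some source with eigenvalue $\lambda$ therefore has more capacity than every source with at most $N_S$ samples and eigenvalue at least $C\lambda$. By Proposition 1, when $\gamma=1$ is in this range and $N_T\ge qR$, the worst-case uniform gap has order $\sqrt{qR/N_T}$.

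The law also governs a natural family of noiseless tasks. Let $x$ be uniform on $\{\pm d_T^{-1/2}\}^{d_T}$. Call a source *$(p,\varepsilon)$-universal* if every homogeneous multilinear polynomial $g$ of degree $p$ with $\mathbb Eg^2\le1$ has some $f\in\mathcal F^{\rm n}$ with $\|f-g\|_{L^2}\le\varepsilon$.

**Corollary 2 (Source samples needed for universality).** Suppose Assumptions 1 and 3 hold, $p\ge3$, and $\kappa_p,\kappa_{p+1}>0$. Fix $B>0$, $\varepsilon\in(0,1/4]$, and $\lambda,\sigma$ as in (3). As $d_T\to\infty$, the smallest $(p,\varepsilon)$-universal source dataset with $\lambda_{\min}(K_S)\ge\lambda$ has size

$$\Theta(d_T^{\,2p})\ \ \text{(VP)},\qquad\Theta(d_T^{\,2p-2})\ \ \text{(FC)}.$$

Appendix A.7 contains the proof. For comparison, kernel regression learns any one such target from about $d_T^{\,p}$ samples (Mei et al., 2022).

**Discussion of the Assumptions.** The output bound and the margin enter only through $B/\gamma$, and this ratio must be controlled. When it is large, Theorem 3 reaches capacity of order $qN_S$. A bounded ratio means that predictions survive a constant-size perturbation of the source outputs.

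The upper bounds hold for every source dataset, whereas the matching datasets are designed. We do not claim that a typical source improves when its eigenvalue decreases. Nor do we contradict the inequalities in Corollaries 1 and 2 of Chung et al., whose constants depend on the source. Our results give the ceiling for any strengthening of them.

One case remains open. For ReLU kernels, $\Gamma$ diverges as $\lambda\to0$. We therefore prove sharpness in $N_S$, $d_T$ and $B/\gamma$ at each fixed $\lambda$, but not sharpness of the factor $\lambda^{-1/2}$.

## 5 Conclusion

The margin capacity of a reprogrammed kernel model is at most linear in its RKHS norm, and this rate is attained. In the range of Corollary 1, a visual prompt of any size has best-case capacity of order $\sqrt{N_S/\lambda}$, and a fully connected layer is worth $d_T$ such prompts. These orders limit every guarantee for arbitrary target labels, whether or not it is proved through the target NTK.

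## Impact Statement

This work is theoretical. It may help in judging when a frozen model can be reused, and how far an adversary who controls its inputs can repurpose it.

## A Appendix

### A.1 Notation and Cited Results

Tensor norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. A standard complex Gaussian vector is $\zeta=(g+\mathrm ig')/\sqrt2$, where $g,g'$ are independent standard real Gaussian vectors.

We use the following known results.

**(F1) Complex Gaussian moments.** Homogeneous polynomials in $\zeta$ of different degrees are orthogonal in $L^2$. For every tensor $u$ of order $n$, $\mathbb E|\langle u,\zeta^{\otimes n}\rangle|^2\le n!\,\|u\|^2$.

**(F2) Entropy** (Mendelson and Vershynin, 2003, Theorem 1). Let $\mathcal G$ be bounded by one and let $0<\epsilon<1$. For any probability measure, an $\epsilon$-separated subset of $\mathcal G$ in $L^2$ has at most $(2/\epsilon)^{C\operatorname{fat}_{c\epsilon}(\mathcal G)}$ elements.

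**(F3) Warren's bound** (see Goldberg and Jerrum, 1995). Any $s$ real polynomials of degree at most two in $n$ variables realize at most $(Cs)^n$ sign vectors in $\{-,0,+\}^s$.

**(F4) Schur–Weyl duality and the Cauchy identity** (Fulton and Harris, 1991, Lecture 6). There is an orthogonal decomposition

$$(\mathbb R^D)^{\otimes l}=\bigoplus_{\mu\vdash l}\mathcal S_\mu\otimes\mathbb S_\mu(\mathbb R^D),$$

with $\mathcal S_\mu$ independent of $D$, in which $V^{\otimes l}=\bigoplus_\mu I\otimes\mathbb S_\mu(V)$ for every linear map $V$. The dimensions $d_\mu=\dim\mathbb S_\mu(\mathbb R^q)$ satisfy $\sum_{|\mu|\le s}d_\mu^2=\binom{s+q^2}{q^2}$.

**(F5) Bonami's inequality.** A polynomial $g$ of degree at most $p$ on the uniform hypercube satisfies $\|g\|_{L^s}\le(s-1)^{p/2}\|g\|_{L^2}$ for $s\ge2$.

### A.2 Proposition 1 and Its Proof

Clipping does not increase the fat-shattering dimension. By (F2) and Dudley's entropy integral, the Rademacher complexity of the clipped class is at most

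$$\frac C{\sqrt{N_T}}\int_0^1\sqrt{\frac M\epsilon\log\frac2\epsilon}\,d\epsilon\le C\sqrt{\frac M{N_T}}.$$

Part 1 follows because $(f-y)^2\ge(\bar f-y)^2\ge1-2y\bar f$ for $y=\pm1$. Part 2 follows by symmetrization and contraction, since the loss is 4-Lipschitz on $[-1,1]$.

For part 3, draw inputs uniformly from the $n$ shattered points, with independent uniform labels. The clipped class contains every sign function on these points, and each has population risk 2. Let $S_x$ be the sum of the labels observed at $x$. The best sign function has empirical risk $2-\frac2{N_T}\sum_x|S_x|$.

With $v=N_T/n\ge1$, we have $\mathbb ES_x^2=v$ and $\mathbb ES_x^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\sqrt v/2$. The gap is therefore at least $\sqrt{n/N_T}$. ∎

### A.3 Tensor Form of the Source Model

Let $\alpha=(K_S+\sigma I)^{-1}Y_S$, with row $\alpha_s$ belonging to the source input $x^S_s$. Put $r=R/\gamma$ and

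$$T_j=\frac B\gamma\sqrt{\kappa_j}\sum_s\alpha_s\otimes(x_s^S)^{\otimes j},\qquad F(z,b)=\sum_j\sqrt{\kappa_j}\,\langle T_j,b\otimes z^{\otimes j}\rangle.$$

Then $F(z,b)=(B/\gamma)\,bf_S(z)$. It thus suffices to study $F$ at margin one, with $\|b\|\le1$.

Every eigenvalue $t$ of $K_S$ satisfies $t/(t+\sigma)^2\le1/(\lambda_{\min}(K_S)+\sigma)$, and $\|Y_S\|_F^2\le N_S$. Hence

$$\sum_j\|T_j\|^2=\frac{B^2}{\gamma^2}\operatorname{tr}(\alpha^TK_S\alpha)\le r^2.\tag{4}$$

This bound on the RKHS norm is the only property of the source dataset that the upper bounds use. By Cauchy–Schwarz, for $\|z\|,\|b\|\le1$ and any set $J$ of degrees,

$$\Big|\sum_{j\in J}\sqrt{\kappa_j}\,\langle T_j,b\otimes z^{\otimes j}\rangle\Big|\le r\Big(\sum_{j\in J}\kappa_j\Big)^{1/2}.\tag{5}$$

In particular $|F|\le r$, so no point is shattered when $r<1$.

In the next two proofs, $x_1,\dots,x_N$ is a shattered set with thresholds $\tau_i$, and $(W_y,b_y)$ realizes the labeling $y$.

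### A.4 Theorem 1 and Its Proof

We show that $N\le4480\,q\varrho$, where $\varrho=r\sqrt{m_4}$.

**Step 1: truncation.** Let $G$ be the part of $F$ with $(j+1)^2\le2\varrho$. The omitted coefficients $\kappa_j$ sum to at most $m_4/(4\varrho^2)=1/(4r^2)$. By (5), the polynomial $G$ still shatters the points with margin $1/2$.

**Step 2: derivatives.** Write $w=(z,b)$, with $\|z\|,\|b\|\le1$. Regard $T_j$ as a form with $j+1$ slots on $\mathbb R^{d_S+c_S}$. One slot reads the $b$-block and the others read the $z$-block. Sums over $j$ in this step run over the retained degrees.

The $l$-th derivative of the $j$-th term is $\sqrt{\kappa_j}$ times a sum of at most $(j+1)^l$ tensors. Each is obtained by contracting slots of $T_j$ with $z$ or $b$, so it has norm at most $\|T_j\|$. Thus

$$\|D^lG(w)\|^2\le r^2\sum_j\kappa_j(j+1)^{2l}.$$

Since $e^t-1-t\le t^2$ on $[0,1]$, it follows that

$$\sum_{l\ge2}\frac{\nu^l}{l!}\|D^lG(w)\|^2\le\nu^2\varrho^2\qquad\text{for }0\le\nu\le\frac1{2\varrho}.\tag{6}$$

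Let $T_j\times_sv$ denote contraction of slot $s$ with $v$. Define a positive semidefinite matrix $Q$ by

$$v^TQv=m_4\sum_j\frac1{j+1}\sum_{s=0}^j\|T_j\times_sv\|^2.$$

We have $|\langle\nabla G(w),v\rangle|\le\sum_{j,s}\sqrt{\kappa_j}\,\|T_j\times_sv\|$. Cauchy–Schwarz, the bound $\sum_j\kappa_j(j+1)^2\le m_4$, and (4) give

$$\nabla G(w)\nabla G(w)^T\preceq Q,\qquad\operatorname{tr}Q\le\varrho^2.\tag{7}$$

The matrix $Q$ does not depend on $w$.

**Step 3: whitening.** Put $\hat\phi_i=(\phi(x_i),1)$. The argument of $G$ at $x_i$ is

$$w_{y,i}=(a_0(x_i),0,0)+\hat W_y\hat\phi_i,\qquad\hat W_y\hat\phi_i=(0,W_y\phi(x_i),b_y).$$

The last vector has squared norm at most 2.

Restrict to the span of the $\hat\phi_i$, whose dimension is $q'\le2q$. Change basis in this span, adjusting each $\hat W_y$ accordingly, so that $\frac1N\sum_i\hat\phi_i\hat\phi_i^T=I/q'$. At least $N/2$ indices then satisfy $\|\hat\phi_i\|^2\le2$; call them good.

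Let $y$ be uniform, and set $H=\mathbb E_y\hat W_y\hat W_y^T/q'$. Then

$$\operatorname{tr}H=\mathbb E_y\frac1N\sum_i\|\hat W_y\hat\phi_i\|^2\le2.$$

**Step 4: the labels survive noise.** Let $Z$ have independent standard complex Gaussian entries, and set

$$\Sigma=\tfrac1{64}(Q+\varrho I)^{-1},\qquad\tilde W=\hat W_y+\Sigma^{1/2}Z.$$

Define $\tilde w_i$ as $w_{y,i}$ with $\tilde W$ in place of $\hat W_y$. Given $y$, the difference $\tilde w_i-w_{y,i}$ has the law of $\|\hat\phi_i\|\Sigma^{1/2}\zeta$.

By (7), $\nabla G^T\Sigma\nabla G\le1/64$. Also $2\|\Sigma\|\le1/(32\varrho)$. For a good index, Taylor expansion of the polynomial $G$, together with (F1) and (6), gives

$$\mathbb E|G(\tilde w_i)-G(w_{y,i})|^2\le2\nabla G^T\Sigma\nabla G+\sum_{l\ge2}\frac{(2\|\Sigma\|)^l}{l!}\|D^lG\|^2\le\frac1{32}+\frac1{1024}<\frac1{16}.$$

The sign of $\operatorname{Re}G(\tilde w_i)-\tau_i$ is a function of $\tilde W$. By Markov's inequality it equals $y_i$ with probability at least $3/4$.

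Let $h_2$ be the binary entropy in nats. Independence of the labels and Fano's inequality bound the mutual information from below:

$$I(y;\tilde W)\ge\sum_iI(y_i;\tilde W)\ge\frac N2\big(\log2-h_2(1/4)\big)\ge\frac N{16}.\tag{8}$$

**Step 5: little information survives.** Mutual information is at most the mean relative entropy to any fixed reference law. Take the law with independent centered complex Gaussian columns of covariance $\Sigma+H$. The Gaussian relative entropy formula gives

$$I(y;\tilde W)\le q'\log\det(I+\Sigma^{-1}H)=q'\log\det\big(I+64H^{1/2}QH^{1/2}+64\varrho H\big).$$

For positive semidefinite $X,X'$ we have $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{tr}X'$. Also $\log(1+t)\le\sqrt t$. The log determinant is therefore at most

$$8\operatorname{tr}\big[(H^{1/2}QH^{1/2})^{1/2}\big]+128\varrho\le8\sqrt{\operatorname{tr}Q\operatorname{tr}H}+128\varrho\le140\varrho.$$

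Combining this with (8) gives $N\le16\cdot2q\cdot140\varrho$. ∎

### A.5 Theorem 2 and Its Proof

**Lemma 1 (Width of a tensor orbit).** Let $h\ge2$ be an integer, let $\ell<2^h$, and let $\mathcal K_0,\dots,\mathcal K_\ell$ be Euclidean spaces. Put

$$\mathcal E(D)=\bigoplus_{l\le\ell}\mathcal K_l\otimes(\mathbb R^D)^{\otimes l},\qquad\pi(V)=\bigoplus_{l\le\ell}I\otimes V^{\otimes l}.$$

For every $T\in\mathcal E(D)$ and a standard Gaussian vector $g\in\mathcal E(q)$,

$$\mathbb E\sup_{V\in\mathbb R^{q\times D},\ \|V\|\le1}\langle g,\pi(V)T\rangle^2\le16\,q^2h\,\|T\|^2.$$

*Proof.* Assume $\|T\|=1$. Let $n=q^2h$, and let $\zeta$ be a standard complex Gaussian vector with $g=\sqrt2\operatorname{Re}\zeta$.

Expanding the tensor power and applying (F4) gives

$$\mathcal E(D)^{\otimes n}=\bigoplus_{|\mu|\le n\ell}\mathbb S_\mu(\mathbb R^D)\otimes\mathcal M_\mu.$$

The multiplicity spaces $\mathcal M_\mu$ do not depend on $D$, and $\pi(V)^{\otimes n}$ acts as $\bigoplus_\mu\mathbb S_\mu(V)\otimes I$.

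Write the components of $T^{\otimes n}$ and $\zeta^{\otimes n}$ as matrices $T_\mu$ and $Z_\mu$, with columns indexed by an orthonormal basis of $\mathcal M_\mu$. Then $\sum_\mu\|T_\mu\|_F^2=1$. The matrix $\mathbb S_\mu(V)$ is a contraction with $d_\mu$ rows, so its Frobenius norm is at most $\sqrt{d_\mu}$. Hence

$$|\langle\zeta,\pi(V)T\rangle|^n=\Big|\sum_\mu\operatorname{tr}\big(\mathbb S_\mu(V)T_\mu Z_\mu^T\big)\Big|\le\sum_\mu\sqrt{d_\mu}\,\|T_\mu Z_\mu^T\|_F.$$

The right side does not involve $V$.

Each entry of $T_\mu Z_\mu^T$ has the form $\langle u,\zeta^{\otimes n}\rangle$, where $\|u\|$ is the norm of the corresponding row of $T_\mu$. By (F1), $\mathbb E\|T_\mu Z_\mu^T\|_F^2\le n!\,d_\mu\|T_\mu\|_F^2$. Cauchy–Schwarz and (F4) now give

$$\mathbb E\sup_V|\langle\zeta,\pi(V)T\rangle|^n\le\sqrt{n!}\sum_\mu d_\mu\|T_\mu\|_F\le\Big[n!\binom{n\ell+q^2}{q^2}\Big]^{1/2}.$$

The binomial coefficient is at most $(e(1+h\ell))^{q^2}\le(eh2^h)^{q^2}\le8^n$. So $\sup_V|\langle\zeta,\pi(V)T\rangle|$ has $L^n$ norm at most $\sqrt{8n}$. Since $n\ge2$, its $L^2$ norm obeys the same bound. Passing from $\zeta$ to $g$ costs a factor $\sqrt2$. ∎

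**Lemma 2 (Shattering forces width).** Let $\psi_1,\dots,\psi_n$ be vectors of norm at most 3 in a Euclidean space. If the linear functions $\langle v,\cdot\rangle$, $v\in\mathcal V$, shatter them with margin $1/2$, then $\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle\ge n/8$.

*Proof.* For every $u\in\mathbb R^n$, choosing the labels $\operatorname{sign}u_i$ gives

$$\sup_{v\in\mathcal V}\Big\langle v,\sum_iu_i\psi_i\Big\rangle\ge\langle\tau,u\rangle+\tfrac12\|u\|_1.$$

Applying this to $u$ and $-u$ shows that the $\psi_i$ are linearly independent. Let $\Psi$ be their Gram matrix.

The projection of $g$ onto their span is $\sum_iu_i\psi_i$ with $u\sim N(0,\Psi^{-1})$, and $(\Psi^{-1})_{ii}\ge1/\Psi_{ii}\ge1/9$. By Jensen's inequality, projecting $g$ cannot increase the expected supremum. That supremum is therefore at least $\frac12\mathbb E\|u\|_1\ge\frac n6\sqrt{2/\pi}\ge n/8$. ∎

*Proof of Theorem 2.* By Appendix A.3 we may assume $r\ge1$.

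**Step 1: truncation.** Let $\ell_0=\lceil(16Ar^2)^2\rceil$, and let $G$ be the part of $F$ with $j<\ell_0$. By (5) and Assumption 3, $|F-G|\le1/4$. On the unit ball, $\|z^{\otimes j}-z'^{\otimes j}\|\le j\|z-z'\|$, so $G$ is $\ell_0r$-Lipschitz in $z$.

**Step 2: fixing $W^TW$.** Use the polar decomposition $W_y=U_yP_y$, where $P_y=(W_y^TW_y)^{1/2}\in\mathbb R^{q\times q}$ and $\|U_y\|\le1$. Define

$$\xi_i(P)=\frac{(a_0(x_i),\,P\phi(x_i))}{\nu_i(P)}.$$

Here $\nu_i=1$ for $\mathcal F$, and $\nu_i$ is the norm of the numerator for $\mathcal F^{\rm n}$. The input passed to the source is $(I\oplus U_y)\xi_i(P_y)$, and $\|\xi_i(P_y)\|\le1$.

For fixed $i$, the vector $\xi_i(P)$ lies in a fixed subspace of dimension at most $q+1$. Each of its orthonormal coordinates has the form $\Lambda(P)/\nu_i(P)$ with $\Lambda$ affine. Let $\delta=1/(4\ell_0r\sqrt{q+1})$. The signs of

$$\Lambda\quad\text{and}\quad\Lambda^2-(t\delta)^2\nu_i^2,\qquad t=1,\dots,\lceil1/\delta\rceil,$$

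confine this coordinate to an interval of length $\delta$. These are polynomials of degree at most two in the entries of $P$. By (F3), their signs, taken over all $i$ and all coordinates, divide the labelings into at most $(NqAr)^{Cq^2}$ groups.

If this bound is at least $2^{N/2}$, then $N\le Cq^2\log(qAr)$, and we are done.

Otherwise some group contains at least $2^{N/2}$ labelings. Since $\sum_{l\le N/10}\binom Nl<2^{N/2}$, the Sauer–Shelah lemma gives a set $J$ of at least $N/10$ indices on which this group realizes every sign pattern. Fix one member $y^0$ of the group, and write $\xi_i=\xi_i(P_{y^0})$. By Step 1 and the choice of $\delta$, every $y$ in the group satisfies

$$y_i\big(G((I\oplus U_y)\xi_i,b_y)-\tau_i\big)\ge\tfrac12.\tag{9}$$

**Step 3: the remaining freedom in $U$ and $b$.** Put $h_0=\lceil2\log_2A\rceil\ge2$. Split the retained degrees into blocks

$$J_0=\{j<2^{h_0}\},\qquad J_t=\{2^{h_0+t-1}\le j<2^{h_0+t}\}\quad(t\ge1).$$

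Assumption 3 gives $\sum_{j\in J_t}\kappa_j\le2^{-(t-1)/2}$ for all $t\ge0$.

Let $T_j^o$ be the slice of $T_j$ for source output $o$. Define

$$\psi_i=\bigoplus_t\bigoplus_{j\in J_t}2^{t/8}\sqrt{\kappa_j}\,\xi_i^{\otimes j},\qquad v(U,b)=\bigoplus_t\bigoplus_{j\in J_t}2^{-t/8}\sum_ob_o\,(I\oplus U^T)^{\otimes j}T_j^o.$$

Then $G((I\oplus U)\xi_i,b)=\langle v(U,b),\psi_i\rangle$, and $\|\psi_i\|^2\le\sqrt2/(1-2^{-1/4})<9$. By (9) and Lemma 2, applied to the indices in $J$,

$$\frac N{80}\le\mathbb E\sup_{\|U\|,\|b\|\le1}\langle g,v(U,b)\rangle.$$

Expanding $(\mathbb R^{d_0}\oplus\mathbb R^D)^{\otimes j}$ puts block $t$ in the form of Lemma 1, with $V=U^T$ and $h=h_0+t$. Write $T^o_{J_t}=\bigoplus_{j\in J_t}T_j^o$, and let $g_t$ be the corresponding block of $g$. Cauchy–Schwarz in $b$, Lemma 1 and (4) bound the contribution of this block by

$$2^{-t/8}\Big(\sum_o\mathbb E\sup_U\langle g_t,\pi(U^T)T^o_{J_t}\rangle^2\Big)^{1/2}\le2^{-t/8}\cdot4qr\sqrt{h_0+t}.$$

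Summing over $t$ gives $N\le Cqr\sqrt{\log A}$. ∎

**The ReLU kernel.** With $L$ hidden layers and no biases, the normalized NTK is

$$\kappa(\cos\theta_0)=\frac1{L+1}\sum_{l=0}^L\cos\theta_l\prod_{l'=l}^{L-1}\Big(1-\frac{\theta_{l'}}\pi\Big),\qquad\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}\pi.$$

The angles are nonincreasing. For $\theta\le\pi/2$, this gives $\kappa(\cos\theta)\ge\cos\theta\,(1-\theta/\pi)^L$. When $\cos\theta=1-1/\ell$, we have $\theta\le\pi/(2\sqrt\ell)$. Consequently

$$\tfrac12\sum_{j\ge\ell}\kappa_j\le1-\kappa(1-1/\ell)\le(1+L/2)\,\ell^{-1/2},$$

which is Assumption 3 with $A=L+2$.

The map $\cos\theta_l\mapsto\cos\theta_{l+1}$ has nonnegative Taylor coefficients, which are positive in degree one and in all even degrees. Its second and later iterates therefore have all coefficients positive. This proves the claims about $\kappa_p$ in Section 4.3.

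### A.6 Theorem 3 and Its Proof

The construction arranges the source points so that the regressor computes a sum of mixed finite differences of $\kappa$, as in the polarization identity.

**The source dataset.** Let $h=p-1$, let $\mathcal I$ be a family of $m$ subsets of $[d_T]$ of size $h$, and let $n\ge2$. Define positive numbers $\delta,\eta,\rho$ by

$$\delta^2=1-t_\lambda,\qquad\eta^2=\frac{\lambda+\sigma}{4n\Gamma},\qquad h\rho^2=1-\delta^2-\eta^2.$$

By (3), $\delta^2\le1/2$, $\eta^2\le1/4$ and $h\rho^2\ge1/4$.

For $I\in\mathcal I$, signs $s\in\{\pm1\}^{\{0\}\cup I}$ and $l\in[n]$, take the sample

$$x^S_{I,s,l}=\Big(\rho\sum_{i\in I}s_i\mathbf e_i,\ \ \eta s_0\mathbf e_I,\ \ \delta\mathbf e_{I,s,l}\Big),\qquad Y_{I,s,l}=s_0\prod_{i\in I}s_i.$$

These are $2^pmn$ unit vectors in $\mathbb R^{d_T}\oplus\mathbb R^m\oplus\mathbb R^{2^pmn}$.

Let $\bar K$ be the kernel matrix after the third block is deleted. It is positive semidefinite and has repeated rows, and $K_S=\bar K+\lambda I$. Thus $\lambda_{\min}(K_S)=\lambda$.

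**The source model.** For $\sum_i|t_i|\le1$, define

$$\omega(t_0,\dots,t_h)=\sum_{s\in\{\pm1\}^p}s_0\cdots s_h\,\kappa\Big(\sum_is_it_i\Big).$$

This function is symmetric, and odd in each variable. Its power series has nonnegative coefficients, and its lowest term is $2^pp!\,\kappa_p\,t_0\cdots t_h$.

In the entry of $\bar KY$ indexed by $(I,s,l)$, the contributions of each $I'\ne I$ cancel on summing over $s'_0$. The remaining terms give

$$\bar KY=n\,\omega(\eta^2,\rho^2,\dots,\rho^2)\,Y.$$

Since $|\kappa'|\le\Gamma$ on $[-t_\lambda,t_\lambda]$, the mean value theorem bounds this value of $\omega$ by $2^p\eta^2\Gamma$. Hence $(K_S+\sigma I)Y=\mu Y$ for a scalar $\mu$ with $0<\mu\le(1+2^{p-2})(\lambda+\sigma)$. We obtain

$$f_S(u,\theta,0)=\frac n\mu\sum_{I\in\mathcal I}\omega\big(\eta\theta_I,(\rho u_i)_{i\in I}\big),\qquad\frac{n\eta}\mu\ge2^{-p}\sqrt{\frac n{\Gamma(\lambda+\sigma)}}.\tag{10}$$

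**Part 1.** Let $d'=\lfloor d_T/2\rfloor$. For small enough $c$, the hypothesis lets us choose $m$ distinct $h$-subsets of $[d']$ and take $n=\lfloor N_S/(2^pm)\rfloor\ge2$.

For VP, use the target points $u_I=\mathbf 1_I/\sqrt{2h}$, for $I\in\mathcal I$. Given labels $y$, use the prompt $(\theta,0)$ with $\theta_I=y_I/\sqrt{2m}$. Each transformed input is a unit vector.

At $u_I$, every term of (10) with $I'\ne I$ has a zero argument and vanishes. Therefore

$$y_If_S(u_I,\theta,0)=\frac n\mu\,\omega\Big(\frac\eta{\sqrt{2m}},\frac\rho{\sqrt{2h}},\dots,\frac\rho{\sqrt{2h}}\Big)\ge c'\sqrt{\frac n{m\Gamma(\lambda+\sigma)}}\ge\frac{c''R}{Bm\sqrt\Gamma},$$

where $c',c''$ depend only on $\kappa$ and $p$. The value is the same for all $I$ and $y$. For $c\le c''$ it is at least $\gamma/B$, so some $0<b\le B$ makes every output exactly $\gamma y_I$.

For FC, use the $md'$ points $u_I+\mathbf e_{d'+j}$, for $I\in\mathcal I$ and $j\in[d']$. Map $\mathbf e_i$ to $(\mathbf e_i,0,0)$ for $i\le d'$. Map $\mathbf e_{d'+j}$ to $(0,\theta^{(j)},0)$, where $\theta^{(j)}_I=y_{I,j}/\sqrt{2m}$. The same calculation applies.

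**Part 2.** Take $\mathcal I=\{I\}$ and $n=\lfloor N_S/2^p\rfloor$, and append $d'$ zero coordinates to every source input. Use the target points $\mathbf e_i+\mathbf e_{d'+j}$, for $i,j\in[d']$. Given labels $y_{ij}$, an affine map sends this point to

$$\Big(\mathbf 1_I/\sqrt h,\ \ 1,\ \ 0,\ \ \mathbf e_i+y_{\cdot j}/\sqrt{d'}\Big).$$

Normalization multiplies this vector by $\nu=(4+2y_{ij}/\sqrt{d'})^{-1/2}$. The two possible values of $\nu$ lie in $[6^{-1/2},2^{-1/2}]$ and differ by at least $c/\sqrt{d'}$.

By (10), the source output is $\frac n\mu\omega(\eta\nu,\rho\nu/\sqrt h,\dots,\rho\nu/\sqrt h)$. Its derivative in $\nu$ on this interval is at least $cR/(B\sqrt\Gamma)$. With $b=-B$, the output for label $+1$ thus exceeds the output for label $-1$ by at least $cR/\sqrt{\Gamma d'}\ge2\gamma$. Take their midpoint as the threshold. ∎

### A.7 Corollary 2 and Its Proof

Write $d=d_T$. Constants may depend on all parameters fixed in the corollary.

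**Lower bound.** The targets form the unit ball of a Euclidean space of dimension $\binom dp$. Choosing random sign coefficients gives $\exp(cd^p)$ unit-norm targets at pairwise distance at least one.

Clip at $\pm\beta_0$, where $\beta_0=8\cdot3^p$. By (F5), $\mathbb Eg^4\le9^p$, so clipping moves each target by at most $1/8$ in $L^2$. The clipped approximant of a target is then within $3/8$ of it. These approximants are therefore $1/4$-separated.

Apply (F2) to the clipped class divided by $\beta_0$. It gives $\operatorname{fat}_\gamma(\mathcal F^{\rm n})\ge cd^p$ for a constant $\gamma>0$. By Theorem 2,

$$cd^p\le Cq\sqrt{N_S}+Cq^2\log(2qN_S).$$

Since $q\le d+1$ and $p\ge3$, this forces $N_S\ge cd^{2p}/q^2$ for large $d$.

**Upper bound.** Put $\chi_I(x)=\prod_{i\in I}\sqrt d\,x_i$, and write $g=\sum_{|I|=p}\hat g_I\chi_I$. Use the dataset of Appendix A.6, with $\mathcal I$ consisting of all $h$-subsets of $[d]$, in one of two ways.

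- For VP, take $h=p$, so that the construction uses $\kappa_{p+1}$. Set $g_I=\hat g_I$.
- For FC, take $h=p-1$. Set $g_I(x)=\sum_{i>\max I}\hat g_{I\cup\{i\}}\sqrt d\,x_i$.

In both cases, $g=\sum_{I\in\mathcal I}\chi_Ig_I$ and $\sum_I\mathbb Eg_I^2\le1$.

For a small $\beta>0$, put $\theta_I=\beta g_I$. The map $a(x)=(x,\theta(x),0)$ is an input layer of the required type. Its normalizing factor is $\nu=(1+\|\theta\|^2)^{-1/2}$.

Let $\omega_0=2^{h+1}(h+1)!\,\kappa_{h+1}$. For $|t_0|\le1/2$ and $|t|\le1/(2h)$, the power series of $\omega$ gives

$$\omega(t_0,t,\dots,t)=\omega_0t^h\big[t_0(1+e(t))+O(|t_0|^3)\big],\qquad e(t)=O(t^2),$$

where $e(t)$ does not depend on $t_0$.

In (10), oddness extracts the sign $\chi_I(x)$ from the $I$-th term. Apply the expansion with $t_0=\nu\eta\theta_I$ and $t=\nu\rho/\sqrt d$, which are in range for large $d$. Since $\sum_I|\theta_I|^3\le\|\theta\|^3$,

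$$f_S(\nu a(x))=\Lambda\nu^{h+1}\big[(1+O(1/d))\,\beta g(x)+O(\|\theta\|^3)\big],\qquad\Lambda=\omega_0\frac{n\eta}\mu\Big(\frac\rho{\sqrt d}\Big)^h.$$

Take $b=1/(\beta\Lambda)$. Since $1-\nu^{h+1}\le C\|\theta\|^2$, the pointwise error is at most

$$C\big(\|\theta\|^2+1/d\big)|g|+C\|\theta\|^3/\beta.$$

Minkowski's inequality and (F5) give $(\mathbb E\|\theta\|^8)^{1/4}\le\sum_I\|\theta_I\|_{L^8}^2\le7\beta^2$ and $\|g\|_{L^4}\le3^{p/2}$. The $L^2$ error is thus at most $C(\beta^2+1/d)$, with $C$ depending only on $\kappa$ and $p$. This is below $\varepsilon$ for a small constant $\beta$ and large $d$.

Finally, (10) gives $\Lambda\ge c\sqrt n\,d^{-h/2}$. Hence $n=\lceil Cd^h\rceil$ ensures $b\le B$. The dataset does not depend on $g$, and its size is $2^{h+1}\binom dhn=O(d^{2h})$. This is $O(d^{2p})$ for VP and $O(d^{2p-2})$ for FC. ∎
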